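# Toward Fast Deconvolution: Backward Momentum Can Accelerate Smooth Convex Minimization on the Simplex Exactly When It May Exceed One

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okereke, Bello and Onwukwe estimate cell-type proportions with AMLA, a projected gradient method whose step size is constant and whose momentum points backward, toward the previous iterate. We ask whether such a method can beat the worst-case error $1/n$ of gradient descent after $n$ iterations. For convex losses with $K$-Lipschitz gradient and step sizes at most $1/K$, it cannot if the momentum coefficients stay in $[0,1]$. It can if they may range over $[0,1+\varepsilon]$, for any $\varepsilon>0$. For quadratic losses on affine sets, every fixed step size then admits a schedule with the optimal order $n^{-2}$, and we determine the dependence on $\varepsilon$ up to a logarithm. For general smooth convex losses on the simplex, we obtain the order $(\log n/n)^{\log_2(1+\sqrt2)}$, using a small step size that depends on $n$ and on a gradient bound. This result holds on every acute-angled polyhedron. With the same step size and bounded momentum, it fails on some other polyhedra. The schedules are fixed in advance for each $n$, and the guarantees concern the final iterate in exact arithmetic.

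**Keywords:** negative momentum; projected gradient; deconvolution; silver step sizes; acute-angled polyhedra; constrained optimization

## 1. Introduction

Cell-type deconvolution recovers the composition of a tissue sample from its bulk gene expression. The unknowns are proportions, so the task is to minimize a loss over the probability simplex. Okereke, Bello and Onwukwe [1] proposed a power-law loss for this task, together with an accelerated machine learning algorithm (AMLA). They proved that AMLA converges and observed fast convergence on four scalar examples, but they proved no rate.

AMLA has an unusual feature. The methods of Polyak [2] and Nesterov [3] extrapolate along the last displacement, whereas AMLA retreats along it. Such negative momentum is an established way to stabilize min–max problems [4,5]. In minimization it has been helpful in some experiments [6], but we know of no accelerated rate for it.

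Acceleration without momentum is better understood. Young [7] obtained it on quadratics from Chebyshev step sizes. Altschuler and Parrilo [8] obtained the order $n^{-p}$ on smooth convex functions, where

$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716 .$$

Bok and Altschuler [9] extended this "silver" rate to projected gradient descent. Predetermined nonnegative step sizes cannot improve the exponent [10,11]. It is also the best deterministic exponent recorded in [12] for the heavy-ball method with freely scheduled step size and momentum, although randomized schedules do better [13]. All of these schedules use long steps or forward momentum, and AMLA has neither.

The aim of this paper is therefore to decide whether backward momentum, with a constant short step, can accelerate at all. We show that it can, and that the threshold for the momentum coefficient is exactly one. The parameters allowed in [1] lie below this threshold. Above it, AMLA attains Nesterov's order on quadratics over affine sets. With a sufficiently small step, it also attains the silver exponent on the simplex, and the angles of the simplex play an essential part.

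## 2. Materials and Methods

### 2.1. Formulation of the Problem

Let $C\subseteq\mathbb R^N$ be nonempty, closed and convex, with projection $\wp_C$. Let $g$ be convex on $\mathbb R^N$, with $K$-Lipschitz gradient $A$ and a minimizer $v^*$ over $C$. Let $v_0\in C$ satisfy $\|v_0-v^*\|\le R$. We call such a problem *admissible*. Starting from $v_{-1}=v_0$, AMLA computes

$$v_{j+1}=\wp_C\big(v_j+\alpha_j(v_{j-1}-v_j)-\lambda Av_j\big),\qquad \alpha_j\ge0. \tag{1}$$

Throughout, $0<\lambda\le1/K$ and $\operatorname{err}_n=g(v_n)-g(v^*)$. A *plain step* has $\alpha_j=0$. Plain steps never increase $g$, and $n$ of them give $\operatorname{err}_n\le R^2/(2\lambda n)$ [14]. The convergence theorems of [1] require $\alpha_j<(2-\lambda K)/3$.

### 2.2. Specification of the Constraint Sets

A nonempty polyhedron is *acute-angled* [15] if it can be written with finitely many inequalities as

$$C=\{x:\langle q_i,x\rangle\le c_i\ \text{for all } i\},\qquad \langle q_i,q_k\rangle\le0\ \text{ for } i\ne k. \tag{2}$$

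Examples are $\mathbb R^N$, affine subspaces, orthants and boxes. The simplex is another example: take the normals $\pm\mathbf 1$ and $N^{-1}\mathbf 1-e_i$ for $1\le i\le N$.

### 2.3. Two Momentum Blocks

Our schedules are built from plain steps and two kinds of blocks. The *root block*, for odd $m$, has the $2m+2$ coefficients

$$0,\ \underbrace{\alpha,\dots,\alpha}_{m-1},\ \underbrace{0,\dots,0}_{m+2}. \tag{3}$$

The *stretch block* contains $m$ copies of $\alpha$ and has the $2m+1$ coefficients

$$0,\ 1+\varepsilon,\ \alpha,\ 1,\ \alpha,\ 1,\ \dots,\ 1,\ \alpha. \tag{4}$$

Each block begins with a plain step, so its outcome depends only on its starting point.

## 3. Results

All proofs are in Appendix A.

### 3.1. Momentum at Most One

**Theorem 1.** *Let $v_0,v^*\in C$ be at distance $R$, and let $g(v)=\frac{K}{6n}\|v-v^*\|^2$. For all $\alpha_j\in[0,1]$, even if chosen adaptively,*

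$$\operatorname{err}_n\ge\frac{2KR^2}{27n}.$$

This loss is an instance of the linear model in [1], with a diagonal signature matrix. The parameters permitted there thus give no improvement in worst-case order.

### 3.2. Quadratic Losses

**Theorem 2.** *Let $n\ge1$ and $0<\lambda\le1/K$.*

*(a) For $0<\varepsilon\le1$ there are $\alpha_j\in[0,1+\varepsilon]$, depending only on $n$ and $\varepsilon$, such that every admissible problem with $g$ quadratic and $C$ affine satisfies*

$$\operatorname{err}_n\le\frac{200\ln(16/\varepsilon)}{\varepsilon}\cdot\frac{R^2}{\lambda n^2}.$$

*(b) For $0\le\varepsilon\le1$ and any predetermined $\alpha_j\in[0,1+\varepsilon]$, some admissible quadratic problem on $C=\mathbb R$ satisfies*

$$\operatorname{err}_n\ge\frac{KR^2}{3600\,(n+\varepsilon n^2)}.$$

Combine (a) with the bound for plain steps, and take $\lambda\ge1/(2K)$. The best worst-case error on these quadratics is then $KR^2/(n+\varepsilon n^2)$, up to a factor $O(\ln(16/\varepsilon))$. The order $n^{-2}$ is optimal among first-order methods in high dimension [16].

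### 3.3. Convex Losses on the Simplex

**Theorem 3.** *Let $0<\varepsilon\le1$ and $\Gamma\ge0$. Put*

$$G=\Gamma+3,\qquad \ell=\ln\frac{Gn}{\varepsilon},\qquad \lambda=\frac{\varepsilon}{1320\,G^2n^8K}.$$

*The following bounds hold for every admissible problem with $C$ acute-angled and $\|Av^*\|\le\Gamma KR$. The schedules depend only on $n$, $\varepsilon$ and $\Gamma$.*

*(a) If $n\ge63\ell/\varepsilon$, there are $\alpha_j\in[0,1+\varepsilon]$ with*

$$\operatorname{err}_n\le2KR^2\Big(\frac{252\,\ell}{\varepsilon n}\Big)^{p}.$$

*(b) If $\varepsilon=1$ and $n\ge3$, there are $\alpha_j\ge0$, subject to no upper bound, with $\operatorname{err}_n\le2KR^2(12/n)^p$.*

Without constraints one may take $\Gamma=0$. Theorems 1 and 3 together give the threshold.

**Corollary 4.** *Let $C$ be the simplex with $N\ge2$. Fix $K>0$, $0<R\le\sqrt2$ and $\Gamma\ge0$, and consider the admissible problems with $\|Av^*\|\le\Gamma KR$. For each $n$, optimize the worst-case value of $\operatorname{err}_n$ over $\lambda\le1/K$ and over predetermined $\alpha_j\in[0,\bar\alpha]$. The result is $o(1/n)$ if and only if $\bar\alpha>1$.*

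Theorem 3 covers the deconvolution loss of [1],

$$\mathcal L(P)=\frac1M\sum_{i=1}^M\big((\delta+S_iP)^\theta-b_i\big)^2,$$

for nonnegative $S$ and $b$, $\delta>0$ and $\tfrac12\le\theta\le1$. Indeed, $(x^\theta-b_i)^2$ has second derivative

$$2\theta(2\theta-1)x^{2\theta-2}+2b_i\theta(1-\theta)x^{\theta-2},$$

which is nonnegative and bounded on $[\delta,\infty)$. Continuing each summand by its tangent line for $x<\delta$ gives an admissible loss and changes no iterate. This includes the model with $\theta=0.92$ in [1]. The model with $\theta=1.08$ need not be convex and is not covered in general.

### 3.4. The Role of the Angles

**Theorem 5.** *Let $\bar\alpha\ge1$ and $\lambda\le1/(nK)$. There is an admissible problem, with $C$ a polyhedron in $\mathbb R^{n+1}$, $g$ linear and $\|Av^*\|\le KR$, such that*

$$\operatorname{err}_n\ge\frac{KR^2}{17\sqrt{\bar\alpha}\;n}$$

*for all $\alpha_j\in[0,\bar\alpha]$, even if chosen adaptively.*

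The step size of Theorem 3 lies in this range. Hence the angle condition cannot be removed from Theorem 3(a).

## 4. Discussion

A coefficient in $[0,1]$ averages two iterates, and averaging cannot increase the speed of travel. A coefficient above one reverses the last displacement and lengthens it. Two reversals therefore produce forward motion, and repeated reversals make it grow geometrically.

In the stretch block, the iterates alternate between an *anchor* and a *probe*. The coefficient $1$ returns to the anchor, as in the extragradient method [17]. The coefficient $\alpha$ pushes the probe away from it. When the probe meets a face, the projection discards the normal part of its motion. On an acute-angled polyhedron this loses nothing, because the probe never needs to leave that face again. The block thus reproduces one long projected gradient step. Related properties of projection curves are known for the simplex [18] and for the monotone cone [19].

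These are results about what AMLA can achieve, and they have practical limitations. The constants are large, intermediate iterates can be poor, and the tiny step in Theorem 3 amplifies rounding errors. Accelerated projected methods with forward momentum [14] remain faster on general convex losses.

We do not know whether the logarithms in Theorems 2(a) and 3(a) are necessary. We also leave open whether bounded backward momentum can accelerate with $\lambda$ comparable to $1/K$, either for general convex losses or on general convex sets.

## 5. Conclusions

For smooth convex losses on the simplex with a gradient bound, and step sizes at most $1/K$, AMLA can be accelerated precisely when its momentum may exceed one. An arbitrarily small excess suffices. It gives the optimal order on quadratics over affine sets and, with a small horizon-dependent step, the silver exponent on acute-angled polyhedra.

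## Appendix A

Write $\wp=\wp_C$, and let $\mathcal N(x)$ be the normal cone of $C$ at $x$. Recall that $\wp$ is nonexpansive, and that $x=\wp(y)$ exactly when $x\in C$ and $y-x\in\mathcal N(x)$. For a polyhedron, $\mathcal N(x)$ is generated by the normals active at $x$.

**Definition 6.** Put $T_h(x)=\wp(x-hAx)$. For $x\in C$, let $\xi(x)$ be the element of least norm in $Ax+\mathcal N(x)$. Convexity gives

$$g(z)\ge g(x)+\langle\xi(x),z-x\rangle\qquad(z\in C). \tag{A1}$$

**Definition 7.** The polynomials of a schedule are $\pi_{-1}=\pi_0=1$ and

$$\pi_{j+1}(t)=(1-\alpha_j-t)\pi_j(t)+\alpha_j\pi_{j-1}(t).$$

The final polynomial of a concatenation of root blocks and plain steps is the product of their final polynomials.

**Lemma 8.** *Let $0<s<1$ and $0<\varepsilon\le1$. There is a root block with $\alpha\le1+\varepsilon$ and length at most $8+(4/\varepsilon)\ln(4/s)$ whose final polynomial $\pi$ satisfies*

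$$|\pi(t)|\le|1-t/s|\qquad(0\le t\le1).$$

**Proof.** Let $m$ be the least odd positive integer with $(1+\varepsilon)^{m-1}s\ge4$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, the length $2m+2$ is as stated.

For $\alpha>0$, the recurrence has characteristic roots $r\in(0,1]$ and $-\alpha/r$, where

$$t=1-\alpha-r+\frac\alpha r=\frac{(1-r)(r+\alpha)}{r}.$$

Thus $t$ is a decreasing convex function of $r$, and so $r$ is a decreasing convex function of $t$. Also $1-t\le r$. Solving the recurrence from $\pi_0=1$ and $\pi_1=1-t$ gives

$$\pi_m(t)=\frac{(1+\alpha)\,\psi(t)}{(r^2+\alpha)r^m},\qquad \psi(t)=\frac{(r+\alpha)r^{2m+1}-\alpha^{m+1}(1-r)}{1+\alpha}.$$

At $\alpha=1+\varepsilon$ and $t=s$,

$$\alpha^{m+1}(1-r)=\frac{\alpha^{m+1}sr}{r+\alpha}\ge\frac{4\alpha^2r}{r+\alpha}\ge(r+\alpha)r,$$

so $\pi_m(s)\le0$. At $\alpha=0$ we have $\pi_m(s)=(1-s)^m>0$. By continuity, we may choose $\alpha\in(0,1+\varepsilon]$ with $\pi_m(s)=0$.

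The function $\psi$ is increasing and convex in $r$, hence decreasing and convex in $t$. Since $\psi(0)=1$ and $\psi(s)=0$, it lies between $0$ and $1-t/s$ on both sides of $s$. Moreover, $r^2+\alpha\ge(1+\alpha)r^2$. Therefore

$$|\pi_m(t)|\le r^{-m-2}\,|1-t/s|.$$

The last $m+2$ steps multiply this by $(1-t)^{m+2}\le r^{m+2}$. ∎

**Lemma 9.** *Let $C$ satisfy (2). Let $u\in C$, $a\in\mathbb R^N$, $t>0$ and $w=\wp(u-ta)$.*

*(a) If $\alpha\ge1$ and $s\ge0$, then $\wp\big(u+\alpha(w-u)-sa\big)=\wp\big(u-(\alpha t+s)a\big)$.*

*(b) If $0\le\varepsilon\le1$ and $u'=\wp\big(u+\varepsilon(u-w)-ta\big)$, then $\wp(u'-\varepsilon ta)=w$.*

*(c) For $x\in C$ and $h>0$, we have $T_h(x)=\wp(x-h\xi(x))$.*

**Proof.** We first show that

$$\langle q_i,y\rangle\ge c_i\ \text{ and }\ \mu_i\ge0\ \ (i\in J)\quad\Longrightarrow\quad\wp\Big(y+\sum_{i\in J}\mu_iq_i\Big)=\wp(y). \tag{A2}$$

Put $x=\wp(y)$, so that $y-x$ is a nonnegative combination of normals active at $x$. If some $i\in J$ were inactive, (2) would give $\langle q_i,y\rangle\le\langle q_i,x\rangle<c_i$. Hence every $i\in J$ is active, and (A2) follows.

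Now put $\nu=u-ta-w\in\mathcal N(w)$.

(a) Let $\beta=\alpha+s/t\ge1$ and $y=u+\beta(w-u)$. For $i$ active at $w$,

$$\langle q_i,y\rangle=c_i+(\beta-1)(c_i-\langle q_i,u\rangle)\ge c_i .$$

The two points being projected are $y+(s/t)\nu$ and $y+\beta\nu$. By (A2), both project to $\wp(y)$.

(b) Let $z=w+\varepsilon(u-w)\in C$, so that $u'=\wp(z+\nu)$. Write $\nu=\sum\mu_iq_i$ and $z+\nu-u'=\sum\mu_i'q_i$, with nonnegative coefficients supported on the constraints active at $w$ and at $u'$, respectively. Then $u'-z=\nu^+-\nu^-$, where

$$\nu^+=\sum(\mu_i-\mu_i')_+\,q_i\in\mathcal N(w),\qquad \nu^-=\sum(\mu_i'-\mu_i)_+\,q_i\in\mathcal N(u').$$

The two sums involve disjoint indices, so $\langle\nu^-,\nu^+\rangle\le0$. Consequently

$$0\le\langle\nu^-,u'-z\rangle\le-\|\nu^-\|^2,$$

and $\nu^-=0$. It follows that $u'-\varepsilon ta=w+\nu^++\varepsilon\nu$, which projects to $w$.

(c) Write $\xi(x)=Ax+\sum\mu_iq_i$, with $\mu_i>0$ and each $i$ active at $x$. Minimality of the norm gives $\langle q_i,\xi(x)\rangle=0$ for these $i$. Apply (A2) to $y=x-h\xi(x)$ with coefficients $h\mu_i$. ∎

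**Lemma 10.** *Let $C$ satisfy (2), and let $K=1$, $0<\varepsilon\le1$, $\alpha\ge1$, $m\ge1$ and $\lambda\le1/(2m)$. Suppose $h=\varepsilon\lambda\alpha^m\ge1/3$. Started at $u\in C$, the stretch block ends within distance*

$$40\,m^2\lambda h\,\|Au\|/\varepsilon$$

*of $T_h(u)$.*

**Proof.** The successive iterates are $w_0,u_0,w_1,u_1,\dots,w_m$, where

$$w_0=\wp(u-\lambda Au),\qquad u_0=\wp\big(u+\varepsilon(u-w_0)-\lambda Aw_0\big),$$

$$w_{i+1}=\wp\big(u_i+\alpha(w_i-u_i)-\lambda Au_i\big),\qquad u_{i+1}=\wp(u_i-\lambda Aw_{i+1}).$$

For the analysis, define $u_m$ by the same formula. Let $\bar w_i,\bar u_i$ be the points obtained when every gradient is replaced by $a=Au$. We claim that

$$\bar w_i=\wp(\bar u_i-t_ia),\qquad t_i=\varepsilon\lambda\alpha^i. \tag{A3}$$

For $i=0$ this is Lemma 9(b). If it holds for $i$, Lemma 9(a) gives

$$\bar w_{i+1}=\wp\big(\bar u_i-(t_{i+1}+\lambda)a\big).$$

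Lemma 9(a) with stretching factor $1$ shows that the right side equals $\wp(\bar u_{i+1}-t_{i+1}a)$. This proves (A3).

Nonexpansiveness now gives, for $i\le m$,

$$\|\bar u_i-u\|\le(i+2)\lambda\|a\|\le3m\lambda\|a\|,\qquad \|\bar w_i-u\|\le4m\alpha^i\lambda\|a\|.$$

In particular, $\|\bar w_m-T_h(u)\|\le3m\lambda\|a\|\le9m^2\lambda h\|a\|/\varepsilon$.

Put $d_i=\|u_i-\bar u_i\|$ and $f_i=\|w_i-\bar w_i\|$. Then $f_0=0$ and $d_0\le\lambda^2\|a\|$. Since $A$ is $1$-Lipschitz,

$$f_{i+1}\le\alpha f_i+(\alpha-1+\lambda)d_i+3m\lambda^2\|a\|,$$

$$d_{i+1}\le d_i+\lambda f_{i+1}+4m\alpha^{i+1}\lambda^2\|a\|.$$

Hence

$$d_{i+1}+f_{i+1}\le(1+\lambda)^2\alpha\,(d_i+f_i)+10m\alpha^{i+1}\lambda^2\|a\|.$$

Divide by $\alpha^{i+1}$, iterate, and use $(1+\lambda)^{2m}\le e$. This yields

$$f_m\le11e\,m^2\alpha^m\lambda^2\|a\|\le30m^2\lambda h\|a\|/\varepsilon .$$

Adding the two errors proves the lemma. ∎

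We next need a silver rate that tolerates errors. The recursion below is a variant of that in [8], and the invariant is modeled on those in [20,21]. The exact projected rate is due to [9].

**Definition 11.** Normalize $K=R=1$, and let $B=\{z\in C:\|z-v^*\|\le3\}$. Define lists of step lengths by

$$\Sigma_0=(1),\qquad \Sigma_{k+1}=(\Sigma_k,\ \rho^{k-1},\ \Sigma_k).$$

An *$\eta$-run* along $\Sigma_k$ is a sequence in $C$ with one transition for each entry $h$. Whenever the current point $y$ lies in $B$, the next point must lie within $\eta$ of $T_h(y)$.

**Lemma 12.** *Let $C$ satisfy (2), and put $E_k=33\cdot13^k\eta$. Suppose an $\eta$-run along $\Sigma_k$ starts at $y$, with $\|y-v^*\|^2\le4-E_k$. Then it ends within $\eta$ of a point $x\in C$ such that, for all $z\in B$,*

$$2\rho^k\big(g(x)-g(z)\big)+\|x-z\|^2+\rho^{2k}\|\xi(x)\|^2\le\|y-z\|^2+E_k. \tag{A4}$$

**Proof.** For $k=0$, take $x=T_1(y)$, and put $d=y-x$ and $b=Ay-Ax$. Then $d-Ay\in\mathcal N(x)$, so $\|\xi(x)\|\le\|d-b\|$. We use three inequalities:

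$$g(z)\ge g(y)+\langle Ay,z-y\rangle,\qquad g(y)\ge g(x)+\langle Ax,d\rangle+\tfrac12\|b\|^2,$$

$$\langle Ay,z-x\rangle\ge\langle d,z-x\rangle .$$

The second is the standard inequality for convex functions with $1$-Lipschitz gradient [22] (Theorem 2.1.5). Together they give

$$2\big(g(z)-g(x)\big)\ge\|d-b\|^2-\|d\|^2+2\langle d,z-x\rangle,$$

which implies (A4).

Now assume the lemma for $k$, and let $\|y-v^*\|^2\le4-E_{k+1}$. Write $H=\rho^k$, $h=\rho^{k-1}$ and $E=E_k\le4/13$. The first copy of $\Sigma_k$ supplies a point $x$ satisfying (A4). Write $\xi=\xi(x)$. By (A1),

$$\|x-h\xi-z\|^2\le\|x-z\|^2-2h\big(g(x)-g(z)\big)+h^2\|\xi\|^2 . \tag{A5}$$

Take $z=v^*$ in (A4) and (A5), and use $h\le H$ and Lemma 9(c). Both $x$ and $T_h(x)$ then have squared distance at most $\|y-v^*\|^2+E\le4$ from $v^*$. In particular, the first copy ends in $B$.

The map $T_h$ is $(1+h)$-Lipschitz. So the next point $y'$ of the run satisfies

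$$\|y'-T_h(x)\|\le(2+h)\eta\le E/11 .$$

For $z\in B$ we have $\|T_h(x)-z\|\le5$, and hence

$$\|y'-z\|^2\le\|T_h(x)-z\|^2+E\le\|x-h\xi-z\|^2+E.$$

It follows that $\|y'-v^*\|^2\le\|y-v^*\|^2+2E\le4-E$, so the induction hypothesis applies to the second copy. It supplies a point $x'$, which lies in $B$ by (A4) at $z=v^*$. With $\xi'=\xi(x')$,

$$2H\big(g(x')-g(z)\big)+\|x'-z\|^2+H^2\|\xi'\|^2\le\|x-h\xi-z\|^2+2E. \tag{A6}$$

Put $\Delta=g(x)-g(x')$. Apply (A6) at $z=x$, and then at $z=x'$ together with (A5):

$$-2H\Delta+\|x-x'\|^2+H^2\|\xi'\|^2\le h^2\|\xi\|^2+2E,$$

$$H^2\|\xi'\|^2\le\|x-x'\|^2-2h\Delta+h^2\|\xi\|^2+2E.$$

Their sum gives

$$(H-h)\Delta+h^2\|\xi\|^2\ge H^2\|\xi'\|^2-2E. \tag{A7}$$

Next, add (A4), (A5) and (A6):

$$2(2H+h)\big(g(x')-g(z)\big)+\|x'-z\|^2+H^2\|\xi'\|^2+2(H+h)\Delta+(H^2-h^2)\|\xi\|^2\le\|y-z\|^2+3E.$$

The identity $\rho^2=2\rho+1$ implies

$$2H+h=\rho H,\qquad H+h=\rho(H-h),\qquad H^2-h^2=2\rho h^2 .$$

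By (A7), the last two terms on the left therefore total at least $2\rho(H^2\|\xi'\|^2-2E)$. This proves (A4) for $k+1$ at $x'$, with error $(3+4\rho)E\le13E$. ∎

**Proof of Theorem 1.** Put $t=\lambda K/(3n)\le1/(3n)$. We claim that $v_j=v^*+x_j(v_0-v^*)$ with $1-jt\le x_j\le1$ for $0\le j\le n$. Before projection, the next coefficient is

$$(1-\alpha_j)x_j+\alpha_jx_{j-1}-tx_j\in[1-(j+1)t,\,1].$$

The corresponding point lies on the segment $[v^*,v_0]\subseteq C$, so projection leaves it unchanged. This proves the claim. Thus $x_n\ge2/3$ and $\operatorname{err}_n\ge\frac{K}{6n}\cdot\frac49R^2$. ∎

**Proof of Theorem 2.** Let $Q$ be the Hessian of $g$, compressed to the direction space of $C$. Its spectrum lies in $[0,K]$, and $v_n-v^*=\pi_n(\lambda Q)(v_0-v^*)$. Hence

$$\operatorname{err}_n\le\frac{R^2}{2\lambda}\max_{0\le t\le1}t\,\pi_n(t)^2. \tag{A8}$$

(a) Put $L=\ln(16/\varepsilon)$, $\sigma=\varepsilon/L$ and $d=\lfloor\sigma n/20\rfloor$. It suffices to obtain $t\pi_n(t)^2\le400/(\sigma n^2)$ on $[0,1]$. If $d=0$, plain steps give $t(1-t)^{2n}\le1/(2n)\le10/(\sigma n^2)$.

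For $d\ge1$, we use the classical Chebyshev-type polynomial [7,16]

$$\Psi(u)=\prod_{k=1}^d\Big(1-\frac u{u_k}\Big),\qquad u_k=\sin^2\frac{k\pi}{2d+1}.$$

It satisfies

$$\Psi(\sin^2\phi)=\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi},\qquad \prod_{k=1}^du_k=\frac{2d+1}{4^d}.$$

Apply Lemma 8 with $s=\sigma u_k$ for each $k$. Since $\ln(16/\sigma)\le2L$, the blocks have total length at most

$$8d+\frac{4d}{\varepsilon}\ln\frac{16}{\sigma}\le\frac{16d}{\sigma}.$$

Fill the schedule with plain steps, of which there are at least $3d/\sigma$. With $u=t/\sigma$, we get $|\pi_n(t)|\le e^{-3du}|\Psi(u)|$.

For $u\le1$, the sine formula gives $u\Psi(u)^2\le(2d+1)^{-2}$. For $u\ge1$, we have $|\Psi(u)|\le(4u)^d/(2d+1)$ and $u(4u)^{2d}\le(4u)^{3d}\le e^{6du}$. In both cases,

$$t\,\pi_n(t)^2\le\frac{\sigma}{(2d+1)^2}\le\frac{400}{\sigma n^2}.$$

(b) Put $\omega=\varepsilon+1/n\le2$, $\sigma=\lambda K\omega/2$ and $d=\lceil6\omega n\rceil$. For complex $z$ with $|z|\le4\sigma$, Definition 7 gives

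$$|\pi_n(z)|\le(1+2\varepsilon+2\omega)^n\le e^{4\omega n}\le2^d .$$

Let $q$ be the Taylor polynomial of $\pi_n$ of degree $d$ at $0$. By Cauchy's estimates, on $[0,\sigma]$,

$$|\pi_n-q|\le\frac{2^{-d}}{3}\le\frac1{2(2d+1)}.$$

The odd polynomial $y\,q(\sigma y^2)$ has degree at most $2d+1$ and derivative $1$ at $0$. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2d+1)$. Hence some $t\in(0,\sigma]$ satisfies

$$t\,\pi_n(t)^2\ge\frac{\sigma}{4(2d+1)^2}.$$

Take $g(x)=tx^2/(2\lambda)$ and $v_0=R$. This problem is admissible because $t\le\lambda K$. Since $2d+1\le15\omega n$,

$$\operatorname{err}_n\ge\frac{KR^2\omega}{16(2d+1)^2}\ge\frac{KR^2}{3600\,\omega n^2}.\qquad ∎$$

**Proof of Theorem 3.** Rescale so that $K=R=1$. Then $\|Az\|\le G$ on $B$.

In case (a), put

$$m=\Big\lceil\frac2\varepsilon\ln\frac{n^2}{\varepsilon\lambda}\Big\rceil .$$

Then $\varepsilon\lambda(1+\varepsilon)^m\ge n^2$. Since $G\ge3$, we have $n^2/(\varepsilon\lambda)\le(Gn/\varepsilon)^{10}$, so $m\le21\ell/\varepsilon$. In case (b), put $m=1$. In both cases, $2m+1\le n$ and $\lambda\le1/(2m)$.

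Let $k\ge0$ be maximal with $(2^{k+1}-1)(2m+1)\le n$. The list $\Sigma_k$ has $2^{k+1}-1$ entries, all in $[1/3,n^2]$. For each entry $h$, run a stretch block with

$$\alpha=\big(h/(\varepsilon\lambda)\big)^{1/m}\ge1 .$$

In case (a), $\alpha\le1+\varepsilon$. By Lemma 10, the endpoints of the blocks form an $\eta$-run with

$$\eta=\frac{40\,n^4\lambda G}{\varepsilon}=\frac1{33\,Gn^4}.$$

Since $13^k\le n^4$, we have $E_k\le1$, and Lemma 12 applies. Taking $z=v^*$ in (A4) gives $g(x)-g(v^*)\le\rho^{-k}$ and $\|x-v^*\|\le\sqrt2$. The run ends within $\eta$ of $x$, which adds at most $G\eta\le\rho^{-k}$ to the loss.

Complete the schedule with plain steps. Maximality of $k$ gives $2^{-k}\le12m/n$, so

$$\operatorname{err}_n\le2\rho^{-k}\le2(12m/n)^p .$$

Substituting the bounds on $m$ proves (a) and (b). ∎

**Proof of Theorem 5.** We use a chain construction in the style of the classical oracle lower bounds [22]. Put

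$$\gamma=\frac{KR}6,\qquad \kappa^2=\frac1{\bar\alpha n},\qquad D=\frac{R}{n\sqrt{2\bar\alpha}},\qquad c_j=\frac{\lambda\gamma}{\bar\alpha}\Big[\Big(1+\frac1n\Big)^j-1\Big].$$

Then $c_j=c_{j-1}+\kappa^2(\bar\alpha c_{j-1}+\lambda\gamma)$ and $c_n\le2\lambda\gamma/\bar\alpha\le D/2$. In coordinates $(x_0,\dots,x_n)$, let $g(x)=-\gamma x_0$, $v_0=0$ and

$$C=\{x:\ 0\le x_0\le D,\quad x_0-\kappa x_j\le c_{j-1}\ \ (1\le j\le n)\}.$$

The point $v^*=(D,D/\kappa,\dots,D/\kappa)$ is a minimizer, and $\|v^*\|^2=D^2(1+\bar\alpha n^2)\le R^2$.

We claim that $v_j$ has zeroth coordinate at most $c_j$ and vanishes beyond coordinate $j$. Suppose this holds for the earlier iterates. The point $y$ projected to produce $v_j$ then satisfies

$$y_0\le\bar\alpha c_{j-1}+\lambda\gamma,\qquad y_i=0\quad(i\ge j).$$

Delete the constraints with index above $j$, and let $x$ be the projection of $y$ onto the resulting polyhedron. Then $x_i=0$ for $i>j$. Also $x_j=\kappa\mu$, where $\mu\ge0$ is the multiplier of constraint $j$.

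If $x_0>0$, the only constraint that can raise the zeroth coordinate is inactive. Thus $x_0\le y_0-\mu$, and

$$x_0\le c_{j-1}+\kappa^2\mu\le c_{j-1}+\kappa^2y_0\le c_j .$$

The bound $x_0\le c_j$ is trivial if $x_0=0$. So $x$ also satisfies the deleted constraints, and $x=v_j$. This proves the claim, and

$$\operatorname{err}_n\ge\gamma(D-c_n)\ge\frac{\gamma D}2\ge\frac{KR^2}{17\sqrt{\bar\alpha}\,n}.\qquad ∎$$
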